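\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sc}{\mathcal S_{\mathrm{cone}}}
\newcommand{\So}{\mathcal S_{\mathrm{orth}}}
\title{Cone-Ordered Certificates for Convergence\\
to Pure Nash Equilibria under Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hirota's certificate $E>0$ guarantees convergence of bimatrix replicator dynamics
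to a given strict pure Nash equilibrium. It compares log probability ratios in the
coordinatewise order. We extend it to orders induced by convex cones. The resulting
capture regions include all of Hirota's, and together they fill the whole basin in
product coordination games of every size. For arbitrary games we give an exact test
that builds cones from the payoffs and the initial state by a rational matrix
recursion, without integrating a trajectory. In random $n\times n$ games the test
takes $O(n^3\log n)$ arithmetic operations. With probability tending to one, it
certifies a set of measure at least $\exp(-\log^{11}n)$, while all coordinatewise
capture regions together have measure at most $n^{-n/3}$. If the equilibrium payoffs
are raised by $\sqrt n\log^5n$, the first measure tends to one and the second still
tends to zero. States passing the test also converge under exponential-weights
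learning with any constant step size.
\end{abstract}

\section{Introduction}
A convergence certificate must replace an unknown trajectory by a set of states that
the trajectory might visit. If only lower bounds on the log ratios between the target
and the other actions are kept, this set contains states in which all actions
favourable to the target have vanished and all unfavourable ones remain. In a large
game these two groups nearly cancel, and discarding one of them is very costly.
This paper constructs certificates that retain the cancellation.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A certificate for cone orders.} Every admissible pair of convex cones
gives an open, forward-invariant capture region inside the basin
(Theorem~\ref{thm:capture}). The main theorem of Hirota \cite[Theorem~2.2]{H1} is
the case of two orthants. In product coordination games of any size, the union of
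the cone regions is exactly the basin (Proposition~\ref{prop:product}). Orthants
already fail to achieve this with three actions.
\item \emph{An exact test.} For every bimatrix game and strict pure target, we give
a test that uses only rational operations and comparisons. When it succeeds, it
produces an invariant cone box and an explicit convergence rate
(Theorems~\ref{thm:box} and~\ref{thm:test}).
\item \emph{Coverage.} In the random games studied numerically in \cite{H1}, the
orthant regions have total measure at most $n^{-n/3}$, even if all their parameters
are chosen separately for each state. The new test certifies measure at least
$\exp(-\log^{11}n)$. With a bonus between $\sqrt n\log^5n$ and $n/\log^2n$ at the
target, the two measures are $o(1)$ and $1-o(1)$ (Theorem~\ref{thm:random}).
\item \emph{Discrete time.} The test is valid for exponential weights with no upper
bound on the step sizes (Proposition~\ref{prop:hedge}).
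\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{H1}. It introduces the lower envelopes, the function $E$
and compensation between the players, proves exactness for two-action coordination
games, and observes experimentally that coverage falls quickly as actions are added.
Section~\ref{sec:cones} follows its argument once the cone coordinates are in place.
Hirota later showed that basin probabilities are computable when one player has two
actions and can be noncomputable otherwise \cite[Theorem~1]{H2}.
Conserved quantities for bimatrix dynamics were studied by Hofbauer \cite{Hof}, and
were used to describe basins by Zhang and Hofbauer \cite{ZH} and by Panageas and
Piliouras \cite{PP}. Dal B\'o and Pujals \cite{DP} give dimension-free $\ell^1$
neighbourhoods inside one-population basins. For large random games, Galla \cite{G}
analyses replicator dynamics by methods of statistical physics, and Collevecchio et
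al.\ \cite{CMQS} determine best-response basins in random ordinal potential games.
We know of no earlier subexponential lower bound on the measure of a replicator
basin in the model considered here.

Several of our tools are borrowed. Cone orders \cite{HS} and ellipsoidal enclosures
\cite{KV} are standard. We use the Schur product theorem, the Chebyshev inequality
for Hadamard products \cite{MA}, and the dyadic decomposition from the
Rademacher--Menshov inequality. The probabilistic analysis uses a recursive
leave-$k$-out argument, a device employed by Han \cite{Han} for first-order methods.
What is new is the construction of invariant cones from these tools and the
resulting bounds on coverage.

\section{Cone-ordered convergence certificates}\label{sec:cones}
In this section each player's progress is measured in the order of a convex cone,
and the two measurements are combined into a certificate
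(Theorem~\ref{thm:capture}).

The players have action sets $I=\{0,\dots,n-1\}$ and $J=\{0,\dots,m-1\}$, where
$n,m\ge2$, and payoff matrices $A,B\in\mathbb R^{I\times J}$. Let $D^\circ$ be the
set of completely mixed profiles and $\nu$ its uniform probability measure. The
replicator dynamics, in time $\tau$, are
\[
 \dot p_i=p_i((Aq)_i-p^\top Aq),\qquad \dot q_j=q_j((B^\top p)_j-p^\top Bq).
\]
The target is a strict pure Nash equilibrium, labelled $(0,0)$. For $k,l\ne0$ put
\[
 c_{kj}=A_{0j}-A_{kj},\quad d_{li}=B_{i0}-B_{il},\quad
 a_k=c_{k0}>0,\quad b_l=d_{l0}>0,\quad
 \sigma_k=\frac{p_k}{p_0},\quad \rho_l=\frac{q_l}{q_0}.
\]

\paragraph{Admissible cones.}
Take nonempty sets $D_r\subseteq I\setminus\{0\}$ and $D_c\subseteq J\setminus\{0\}$,
with complements $N_r$ in $I$ and $N_c$ in $J$. The vectors
$\xi=(-\log\sigma_k)_{k\in D_r}$ and $\eta=(-\log\rho_l)_{l\in D_c}$ satisfy
\[
 \dot\xi=Cq,\qquad \dot\eta=C'p,\qquad
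 C=(c_{kj})_{k\in D_r,\,j\in J},\quad C'=(d_{li})_{l\in D_c,\,i\in I}.
\]
Closed convex cones $K\subseteq\mathbb R_+^{D_r}$ and $L\subseteq\mathbb R_+^{D_c}$
are \emph{admissible} if:
\begin{enumerate}
\item the columns of $C$ indexed by $N_c$ lie in $\operatorname{int}K$;
\item the columns of $C'$ indexed by $N_r$ lie in $\operatorname{int}L$;
\item iterated strict dominance by pure actions reduces the subgame
$N_r\times N_c$ to $(0,0)$.
\end{enumerate}
The sets are \emph{full} if $N_r=N_c=\{0\}$. In that case admissibility just means
$a\in\operatorname{int}K$ and $b\in\operatorname{int}L$.

Choose directions $\mathbf e\in\operatorname{int}K$, $\mathbf f\in\operatorname{int}L$
and shifts $\kappa\in\mathbb R^{D_r}$, $\mu\in\mathbb R^{D_c}$. Define
\[
 \chi_K(w)=\max\{x:w-x\mathbf e\in K\},\qquad
 \chi_L(w)=\max\{y:w-y\mathbf f\in L\},
\]
\[
 X=\chi_K(\xi-\kappa),\qquad Y=\chi_L(\eta-\mu).
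\]
The function $\chi_K$ is finite, superadditive and positively homogeneous, so it is
concave and Lipschitz. It is positive exactly on $\operatorname{int}K$. All entries
of $\mathbf e$ are positive, and $\xi\ge\kappa+X\mathbf e$ coordinatewise. The same
facts hold for the column player.

\paragraph{Lower envelopes.}
With infima over completely mixed strategies, let
\[
 F(y)=\inf\{\chi_K(Cq):Y(q)\ge y\},\qquad
 G(x)=\inf\{\chi_L(C'p):X(p)\ge x\}.
\]

\begin{lemma}\label{lem:envelope}
Both $F$ and $G$ are bounded, nondecreasing and Lipschitz, and have positive limits
at $+\infty$.
\end{lemma}
\begin{proof}
Boundedness and monotonicity are immediate. Given $h>0$, multiply $q_l$ by
$e^{-h\mathbf f_l}$ for each $l\in D_c$ and renormalize. This raises $Y$ by $h$ and
moves $q$ by $O(h)$, uniformly in $q$. Hence $F(y+h)\le F(y)+O(h)$. Finally,
concavity gives $\chi_K(Cq)\ge\sum_jq_j\chi_K(C_{\cdot j})$. Here
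$\chi_K(C_{\cdot j})>0$ for $j\in N_c$, and the mass of $D_c$ tends to zero uniformly
on $\{Y\ge y\}$ as $y\to\infty$. The proof for $G$ is symmetric.
\end{proof}

Pick base points $X_0,Y_0\in\mathbb R$ with $G(X_0)\ge0$ and $F(Y_0)\ge0$. The
certificate and its \emph{capture region} are
\[
 E=\Gamma(X)+\Lambda(Y),\quad
 \Gamma(x)=\int_{X_0}^x|G|,\quad \Lambda(y)=\int_{Y_0}^y|F|,\qquad
 \mathcal S=\{E>0\}\subseteq D^\circ.
\]

\paragraph{Idea of the construction.}
The constraint $Y\ge y$ says that $\eta\in\mu+y\mathbf f+L$. Narrowing $L$ therefore
removes strategies from the infimum defining $F$. In exchange, the velocity $C'p$ is
measured against a narrower cone in the definition of $G$. A useful pair of cones is
one in which each cone is just wide enough to contain the velocities allowed by the
other.

\begin{theorem}\label{thm:capture}
For all admissible cones, directions, shifts and base points, the region
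$\mathcal S$ is nonempty, open and forward invariant. Every trajectory in
$\mathcal S$ has nondecreasing $E$ and converges to the target.
\end{theorem}
\begin{proof}
The function $E$ is continuous, and it is positive at $\xi=\kappa+x\mathbf e$,
$\eta=\mu+x\mathbf f$ for large $x$. So $\mathcal S$ is open and nonempty.

Along a trajectory, $X$ and $Y$ are Lipschitz in time. Superadditivity gives
$X(\tau+h)-X(\tau)\ge\chi_K(\xi(\tau+h)-\xi(\tau))$. Dividing by $h>0$ and letting
$h\to0$, we obtain almost everywhere
\begin{equation}\label{eq:comparison}
 \dot X\ge\chi_K(Cq)\ge F(Y),\qquad \dot Y\ge G(X),
\end{equation}
and hence $\dot E\ge|G(X)|F(Y)+|F(Y)|G(X)$. If $E>0$, one of its two terms is
positive, say $\Lambda(Y)$. Then $F(Y)>0$, and the lower bound equals
$F(Y)(|G(X)|+G(X))\ge0$. Thus a trajectory with $E(0)=e_0>0$ has nondecreasing $E$
for all positive times.

By monotonicity of the envelopes there is $\delta>0$ such that
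$\Lambda(y)\ge e_0/2$ implies $F(y)\ge\delta$, and $\Gamma(x)\ge e_0/2$ implies
$G(x)\ge\delta$. Whenever $X<X_0$ we have $\Lambda(Y)\ge e_0$, so $\dot X\ge\delta$.
Consequently $X\ge X_0$ from some time on, and likewise $Y\ge Y_0$. After that time
both coordinates are nondecreasing, so one of the two terms stays at least $e_0/2$.
Suppose it is $\Lambda(Y)$. Then $\dot X\ge\delta$, so $X\to\infty$, and
Lemma~\ref{lem:envelope} and \eqref{eq:comparison} give $Y\to\infty$. All actions in
$D_r$ and $D_c$ therefore vanish.

It remains to follow the eliminations in condition~3. Suppose that row $i$ dominates
row $k$ on the surviving columns, and that all other columns are known to vanish.
Then $\frac{d}{d\tau}\log(p_i/p_k)$ eventually exceeds a positive constant, so
$p_k\to0$. Columns are treated alike, and only the target survives.
\end{proof}

Let $\Sc$ be the union of the capture regions over all choices above, and let $\So$
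be the union over those choices in which $K$ and $L$ are orthants. Both sets are open
and forward invariant, and
\[
 \So\subseteq\Sc\subseteq\operatorname{basin}(0,0).
\]

\begin{remark}[The orthant case]\label{rem:orthant}
For orthants with all-ones directions, $\chi_K$ and $\chi_L$ are coordinate minima,
and Theorem~\ref{thm:capture} is \cite[Theorem~2.2]{H1}. So $\So$ contains every
region given by that theorem. Write $z^-=\max\{-z,0\}$. Each point of an orthant
region satisfies
\begin{equation}\label{eq:necessary}
 \sum_{l\ne0}c_{kl}^-\rho_l<a_k\ \text{ for all }k\in D_r,
 \qquad\text{or}\qquad
 \sum_{k\ne0}d_{lk}^-\sigma_k<b_l\ \text{ for all }l\in D_c.
\end{equation}
Indeed, $E>0$ implies $F(Y)>0$ or $G(X)>0$. In the first case, fix $k\in D_r$ and let
$\rho_l\to0$ for each $l\ne0$ with $c_{kl}\ge0$. This does not lower $Y$, so $(Cq)_k$
stays bounded below by a positive constant. In the limit we get the first inequality.
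The second case is symmetric.
\end{remark}

\section{Example: the full basin in product coordination games}\label{sec:example}
Orthants recover the basin in two-action coordination games
\cite[Proposition~7.1]{H1}. Here we show that cones do so in a class with any number
of actions. Let
\[
 A=uv^\top,\qquad B=\lambda uv^\top,\qquad\lambda>0,
\]
where $u_0>0$ and $v_0>0$ are the unique largest entries of $u$ and $v$, and both
vectors have a negative entry. Every two-action coordination game has the same payoff
differences as such a game. Define
\[
 R_u(p)=-\sgn(u^\top p)\,\log\min_{x\in\mathbb R}\sum_ip_ie^{xu_i},
\]
and define $R_v(q)$ in the same way. These functions come from a conserved quantity
of the kind used in \cite{Hof,PP,ZH}.

\begin{proposition}\label{prop:product}
In these games, $\Sc=\operatorname{basin}(0,0)=\{\lambda R_u(p)+R_v(q)>0\}$.
\end{proposition}
\begin{proof}
Fix $(p,q)$. Use full sets, the directions $\mathbf e=(u_0-u_k)_k$ and
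$\mathbf f=(v_0-v_l)_l$, and the shifts $\kappa=\xi(p)$ and $\mu=\eta(q)$. Let
$p^x_i\propto p_ie^{xu_i}$ and $q^y_j\propto q_je^{yv_j}$. Since
$Cq'=(v^\top q')\mathbf e$ and $C'p'=\lambda(u^\top p')\mathbf f$ for all $p',q'$,
the trajectory is $(p^x,q^y)$, where
\[
 \dot x=f(y):=v^\top q^y,\qquad \dot y=g(x):=\lambda u^\top p^x,\qquad x(0)=y(0)=0.
\]
The functions $g$ and $f$ are strictly increasing, with zeros $x_*$ and $y_*$. Put
$E_0(x,y)=\int_{x_*}^x|g|+\int_{y_*}^y|f|$. As $g$ is the derivative of
$\lambda\log\sum_ip_ie^{xu_i}$, and similarly for $f$, we have
$E_0(0,0)=\lambda R_u(p)+R_v(q)$.

Suppose $E_0(0,0)\le0$. Outside the quadrant $\{x\ge x_*,\,y\ge y_*\}$ we have
$\dot E_0=|g|f+|f|g\le0$. The trajectory can therefore first meet the quadrant only
at its corner, which is a rest point. It does not converge to the target.

Suppose $E_0(0,0)>0$. For $0<\delta<1$ let
\[
 L_\delta=\{w:(1-\delta)t\mathbf f\le w\le(1+\delta)t\mathbf f\text{ for some }t\ge0\},
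\]
and define $K_\delta$ from $\mathbf e$ in the same way. These cones are admissible.
The envelope $F_\delta(y)$ is the infimum of $v^\top q'$ over
$\eta(q')\in\mu+y\mathbf f+L_\delta$, so $F_\delta(y)\le f(y)$. Fix $y$ and let
$\delta\to0$. Points with $t\le\delta^{-1/2}$ have
$v^\top q'\ge f(y+t)-O(\sqrt\delta)$, and the others have $v^\top q'\ge v_0-o(1)$
uniformly. Hence $F_\delta\to f$, and likewise $G_\delta\to g$, pointwise and
boundedly. Base points slightly above $x_*$ and $y_*$ are then allowed for small
$\delta$, and dominated convergence gives $E(p,q)>0$.
\end{proof}

\paragraph{Comparison with orthant regions.}
Take $u=v=(2,1,-1)$, $\lambda=1$, and
\[
 p=\frac{(1,1,4)}6,\qquad q=\frac{(1,16,3)}{20}.
\]
Here $v^\top q>0>u^\top p$, so the target is initially the column player's worst
action. Evaluating at $e^x=1/2$ gives $R_v(q)\ge\log(80/57)$. The
arithmetic--geometric mean inequality gives $z^2+z+4/z\ge5(64/27)^{1/5}>5$ for $z>0$,
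so $R_u(p)\ge\log(5/6)$. The sum is positive, and $(p,q)\in\Sc$. On the other hand,
\eqref{eq:necessary} requires $\rho_2<2$ or $\sigma_2<2$, whereas $\rho_2=3$ and
$\sigma_2=4$. Thus $(p,q)\notin\So$.

\section{Cone boxes and time bounds}\label{sec:box}
We next isolate a condition under which both envelopes are positive at a given state.
In this section and the next the sets are full, and from now on the actions are
numbered so that
\[
 a_1\le\dots\le a_{n-1},\qquad b_1\le\dots\le b_{m-1}.
\]
A hat on a matrix means that all indices equal to $0$ are deleted. The symbol $\circ$
is the entrywise product, and exponentials of vectors are taken entrywise.

\begin{theorem}\label{thm:box}
Let $(p,q)\in D^\circ$ have ratios $\sigma,\rho$. Let $K,L$ be admissible cones, each
containing $\one$ in its interior, such that
\begin{equation}\label{eq:box}
 a+\hat C(\rho\circ e^{-w})\in\tfrac{a_1}2\one+K\quad(w\in L),\qquad
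 b+\hat C'(\sigma\circ e^{-w})\in\tfrac{b_1}2\one+L\quad(w\in K).
\end{equation}
Then the box $\mathcal B=\{\xi\in\xi(p)+K,\ \eta\in\eta(q)+L\}$ is forward invariant
and contained in $\Sc$. The trajectory starting at $(p,q)$ satisfies
\[
 1-p_0(\tau)\le p_0^{-1}e^{-a_1q_0\tau/2},\qquad
 1-q_0(\tau)\le q_0^{-1}e^{-b_1p_0\tau/2}.
\]
\end{theorem}
\begin{proof}
Use all-ones directions and the shifts $\xi(p),\eta(q)$, so that
$\mathcal B=\{X\ge0,\,Y\ge0\}$. A strategy $q'$ with $Y(q')\ge0$ has ratios
$\rho\circ e^{-w}$ for some $w\in L$. Thus $q'_0\ge q_0$ and
$Cq'=q_0'(a+\hat C(\rho\circ e^{-w}))$. This gives $F(0)\ge a_1q_0/2$, and
symmetrically $G(0)\ge b_1p_0/2$. By continuity there are negative base points at
which both envelopes are positive. With them, $E>0$ on $\mathcal B$. By
\eqref{eq:comparison} both coordinates increase while they exceed these base points,
so $\mathcal B$ is invariant and $X(\tau)\ge F(0)\tau$. Finally,
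$1-p_0(\tau)\le\sum_k\sigma_ke^{-X(\tau)}\le p_0^{-1}e^{-X(\tau)}$, and likewise for
the column player.
\end{proof}

\section{Finite construction of the cones and an exact test}\label{sec:test}
This section builds cones satisfying \eqref{eq:box}. Each is the sum of two cones.
The first consists of nondecreasing vectors and absorbs the gaps $a$ or $b$. The
second is a thin ellipsoidal cone around $\one$ and absorbs the effect of the
opponent's other actions. The main issue is to pass an ellipsoid through the
entrywise exponential without losing a factor that depends on the dimension.

Write $\preceq$ for the positive semidefinite order, and let $\mathcal P$ be the set
of positive semidefinite matrices whose diagonal entries are at most $1/2$. For
$\Sigma\in\mathcal P$ define
\[
 \Psi(\Sigma)=\Bigl(\frac1{1-\Sigma_{kl}}\Bigr)_{k,l}
 =\sum_{j\ge0}\Sigma^{\circ j},\qquad \Sigma^{\circ0}=\one\one^\top.
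\]
Recall the Schur product theorem: the entrywise product of two positive semidefinite
matrices is positive semidefinite.

\begin{lemma}\label{lem:schur}
For matrices in $\mathcal P$ the following hold.
\begin{enumerate}
\item[(a)] If $\Sigma\preceq\Sigma'$, then
$\one\one^\top\preceq\Psi(\Sigma)\preceq\Psi(\Sigma')$.
\item[(b)] If $vv^\top\preceq\Sigma$, then $e^v(e^v)^\top\preceq3\Psi(\Sigma)$ and
$(e^v-\one)(e^v-\one)^\top\preceq2(\Psi(\Sigma)-\one\one^\top)$.
\item[(c)] If $\Sigma_0\preceq\dots\preceq\Sigma_k$ and $\pi$ is a probability vector,
then $\Psi(\sum_i\pi_i\Sigma_i)\preceq\sum_i\pi_i\Psi(\Sigma_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Schur product theorem and induction, $0\preceq\Sigma\preceq\Sigma'$ implies
$0\preceq\Sigma^{\circ j}\preceq(\Sigma')^{\circ j}$. This proves (a). It also gives
$v^{\circ j}(v^{\circ j})^\top\preceq\Sigma^{\circ j}$ in (b). For any vector $x$,
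the Cauchy--Schwarz inequality then yields
\[
 (x^\top e^v)^2=\Bigl(\sum_{j\ge0}\frac{x^\top v^{\circ j}}{j!}\Bigr)^2
 \le\Bigl(\sum_{j\ge0}\frac1{j!^2}\Bigr)\sum_{j\ge0}x^\top\Sigma^{\circ j}x
 \le3x^\top\Psi(\Sigma)x.
\]
Omitting $j=0$ gives the second bound. For (c), put $\bar\Sigma=\sum_i\pi_i\Sigma_i$.
The identity behind Chebyshev's sum inequality (compare \cite{MA}) reads
\[
 \sum_i\pi_i\Sigma_i^{\circ(j+1)}-\bar\Sigma\circ\sum_i\pi_i\Sigma_i^{\circ j}
 =\sum_{i<i'}\pi_i\pi_{i'}(\Sigma_{i'}-\Sigma_i)\circ
 (\Sigma_{i'}^{\circ j}-\Sigma_i^{\circ j})\succeq0.
\]
By induction, $\bar\Sigma^{\circ j}\preceq\sum_i\pi_i\Sigma_i^{\circ j}$ for all $j$.
Summing over $j$ proves (c).
\end{proof}

\paragraph{The test.}
Let $N=n+m-2$ and $\theta=1/(4N)$, and fix an integer $s$ with $2^s\ge4N^2$. Write
$[j]=\{1,\dots,j\}$, and let $x_T$ be the vector $x$ with its entries outside $T$
replaced by zero. For a state $(p,q)$ and $j\in[m-1]$, put
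\[
 \alpha=(A_{0l})_{l\ge1},\qquad z_j=(\alpha\circ\rho)_{[j]},\qquad
 \gamma_j=\tfrac{a_1}2+\one^\top z_j.
\]
A \emph{dyadic interval} is a set $\{i2^h+1,\dots,(i+1)2^h\}$ with integers $i,h\ge0$.
If all $\gamma_j$ are positive, define
\[
 H^{\mathrm c}=12s^3\sum_{T\subseteq[m-1]\text{ dyadic}}
 \frac{\rho_T\rho_T^\top}{\gamma_T^2},\qquad \gamma_T=\min_{j\ge\max T}\gamma_j.
\]
Exchanging the players, that is, replacing $A,a,\rho$ by $B^\top,b,\sigma$, defines
$H^{\mathrm r}$. Form the $N\times N$ matrices
\[
 H=\begin{pmatrix}H^{\mathrm r}&0\\0&H^{\mathrm c}\end{pmatrix},\qquad
 M=\begin{pmatrix}0&\hat A\\\hat B^\top&0\end{pmatrix},\qquad
 \Phi(\Sigma)=M\bigl(H\circ\Psi(\Sigma)\bigr)M^\top,
\]
and iterate, for as long as the matrices stay in $\mathcal P$,
\begin{equation}\label{eq:recursion}
 \Sigma_0=\theta\,\Id,\qquad \Sigma_{i+1}=\theta\,\Id+2\Phi(\Sigma_i).
\end{equation}
The iterates are block diagonal, and superscripts $\mathrm r,\mathrm c$ denote their
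blocks. Let $\mathcal T_s$ be the set of states at which the following conditions
hold, both as written and with the players exchanged:
\begin{enumerate}
\item[(T1)] $\gamma_j>0$ for all $j$;
\item[(T2)] $4s\sum_{k,l\ge1}|c_{kl}|\rho_l\le2^s\theta a_1$;
\item[(T3)] $\Sigma_0,\dots,\Sigma_s\in\mathcal P$;
\item[(T4)] $8z_j^\top(\Psi(\Sigma_s^{\mathrm c})-\one\one^\top)z_j\le\gamma_j^2$
for all $j$.
\end{enumerate}
Adding constants to $A$ and $B$ changes the test but not the dynamics, so the payoffs
may be centred first.

\begin{theorem}[Exact test]\label{thm:test}
Every state in $\mathcal T_s$ satisfies the hypothesis of Theorem~\ref{thm:box}.
In particular, $\mathcal T_s\subseteq\Sc$. Membership in $\mathcal T_s$ is decided by
$O(sN^3)$ arithmetic operations and comparisons, which are exact for rational data.
\end{theorem}
\begin{proof}
The cost is dominated by the $O(s)$ matrix products in \eqref{eq:recursion}. Fix a
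state in $\mathcal T_s$.

\emph{Step 1: an invariant ellipsoid.}
The map $\Phi$ preserves $\preceq$, so $\Sigma_0\preceq\dots\preceq\Sigma_s$. For
$0\le i\le s$ put $\pi_i=2^{-i}/\sum_{j=0}^{s-1}2^{-j}$, and let
$\Sigma=\sum_{i=0}^{s-1}\pi_i\Sigma_i$. Then
$\theta\,\Id\preceq\Sigma\preceq\Sigma_s$. By Lemma~\ref{lem:schur}(c),
\[
 \Phi(\Sigma)\preceq\sum_{i=0}^{s-1}\frac{\pi_i}2(\Sigma_{i+1}-\theta\,\Id)
 \preceq\Sigma+\pi_s\Sigma_s-\frac\theta2\Id\preceq\Sigma,
\]
where the last step uses $\pi_s\tr\Sigma_s\le2^{-s}N/2\le\theta/2$. In particular,
\begin{equation}\label{eq:super}
 \hat A\bigl(H^{\mathrm c}\circ\Psi(\Sigma^{\mathrm c})\bigr)\hat A^\top
 \preceq\Sigma^{\mathrm r}.
\end{equation}

\emph{Step 2: the cones.} Define
\[
 K^0=\{h\one+y:h\ge0,\ s^2yy^\top\preceq h^2\Sigma^{\mathrm r}\},\qquad
 K=K^0+\{w:0\le w_1\le\dots\le w_{n-1}\},
\]
and define $L^0$ and $L$ from $\Sigma^{\mathrm c}$ in the same way. The constraint on
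$y$ is the ellipsoid $s\|(\Sigma^{\mathrm r})^{-1/2}y\|_2\le h$, and it implies
$|y_k|\le h/s$. Thus $K$ is a sum of two closed convex cones in the orthant, and is
itself such a cone. Its interior contains $\one$ and $a=a_1\one+(a-a_1\one)$. So
$K,L$ are admissible. Since $a-a_1\one$ is nonnegative and nondecreasing, the first
half of \eqref{eq:box} follows once we show
\begin{equation}\label{eq:goal}
 \tfrac{a_1}2\one+\hat C(\rho\circ e^{-w})\in K^0\qquad(w\in L).
\end{equation}
The second half is symmetric. Write $w=w^*+t\one-v$, where $w^*$ is nonnegative and
nondecreasing, $t\ge0$, and $s^2vv^\top\preceq t^2\Sigma^{\mathrm c}$.

\emph{Step 3: the case $t\ge s$.}
Every entry of $w$ is at least $t(1-1/s)\ge s-1$. By (T2), the vector
$y=\hat C(\rho\circ e^{-w})$ satisfies
$\|y\|_2\le2^{1-s}\sum_{k,l}|c_{kl}|\rho_l\le\theta a_1/(2s)$. Hence
$s^2yy^\top\preceq(a_1/2)^2\theta^2\Id\preceq(a_1/2)^2\Sigma^{\mathrm r}$, which
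proves \eqref{eq:goal}.

\emph{Step 4: the case $t\le s$.}
Now $vv^\top\preceq\Sigma^{\mathrm c}$. The vector $e^{-w^*}$ is nonincreasing with
entries in $(0,1]$, so it is a convex combination of $0$ and the vectors
$\one_{[j]}$. The left side of \eqref{eq:goal} is affine in $e^{-w^*}$ and $K^0$ is
convex, so it suffices to treat these vectors. The zero vector is trivial. For
$\one_{[j]}$, the identity $\hat C=\one\alpha^\top-\hat A$ turns the left side into
$h\one+y$, with
\[
 h=\tfrac{a_1}2+e^{-t}z_j^\top e^v,\qquad y=-e^{-t}\hat A(\rho_{[j]}\circ e^v).
\]
Lemma~\ref{lem:schur}(a),(b) and (T4) give $|z_j^\top(e^v-\one)|\le\gamma_j/2$.
Therefore
\[
 h\ge e^{-t}\bigl(\gamma_j+z_j^\top(e^v-\one)\bigr)\ge e^{-t}\gamma_j/2>0.
\]
The set $[j]$ is a disjoint union of at most $s$ dyadic intervals $T$, each with
$\gamma_T\le\gamma_j$. By Cauchy--Schwarz,
$12s^2\rho_{[j]}\rho_{[j]}^\top\preceq\gamma_j^2H^{\mathrm c}$. Combining this with
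Lemma~\ref{lem:schur}(b), the Schur product theorem and \eqref{eq:super}, we obtain
\[
 s^2yy^\top\preceq3s^2e^{-2t}\hat A\bigl((\rho_{[j]}\rho_{[j]}^\top)\circ
 \Psi(\Sigma^{\mathrm c})\bigr)\hat A^\top
 \preceq\tfrac14e^{-2t}\gamma_j^2\Sigma^{\mathrm r}\preceq h^2\Sigma^{\mathrm r}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{How much is certified in large random games?}\label{sec:random}
We now compare the measures of $\mathcal T_s$ and $\So$ as the number of actions grows.

\paragraph{The model.}
Let $m=n$. Draw all payoffs independently and uniformly from $[-1,1]$, condition on
the existence of a strict pure equilibrium, and choose the target uniformly among
these equilibria. Up to an affine change of payoffs, which only rescales time, this
is the model of \cite[Section~7]{H1}. We also allow a deterministic bonus
$\beta=\beta_n\ge0$, added afterwards to both payoffs at the target. The abbreviation
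\emph{whp} means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{thm:random}
Let $s=\lceil7\log_2n\rceil$.
\begin{enumerate}
\item[(a)] If $\beta=0$, then whp
\[
 \nu(\Sc)\ge\nu(\mathcal T_s)\ge\exp(-\log^{11}n),\qquad \nu(\So)\le n^{-n/3}.
\]
\item[(b)] If $\beta\ge\sqrt n\log^5n$, then $\nu(\mathcal T_s)\to1$ in probability,
and whp $\nu(\So)\le2ne^{-n/(30\beta)}$.
\end{enumerate}
\end{theorem}

In case (a) it follows that whp the orthant regions cover at most a fraction
$n^{-n/4}$ of the basin. This confirms asymptotically the decline seen in the
experiments of \cite{H1}.

\paragraph{Conditioning on the target.}
In the unconditioned game, the number $R$ of pure equilibria has $\mathbb ER=1$ and
$\mathbb ER(R-1)=(n-1)^2/n^2\le1$. Hence $\Pr(R\ge1)\ge1/2$. Summing over the $n^2$
possible targets shows that any exceptional event is at most twice as likely in our
model as under the law conditioned on $(0,0)$ being an equilibrium. We work with the
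latter law.

This conditioning and the sorting of the actions involve only column $0$ of $A$ and
row $0$ of $B$. Given these, all other entries are independent and uniform on
$[-1,1]$. When $\beta=0$, the gaps $a_k$ are the distances from the largest of $n$
uniform variables to the others, so
\begin{equation}\label{eq:gaps}
 \mathbb Ea_k=\frac{2k}{n+1},\qquad \Pr(a_1<x)\le\frac{nx}2,
\end{equation}
and the same holds for $b$. Under $\nu$ we may write $\rho_l=Z_l/Z_0$, where the
$Z_l$ are independent standard exponential variables.

\paragraph{Orthant regions.}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:random}]
For fixed $k\ge1$, the events $\{c_{kl}\le-0.1\}$, $l\ge1$, are independent and have
probability $1.9^2/8>0.45$. By Hoeffding's inequality, whp every $k$ has a set $T$ of
at least $0.4n$ such columns. Then
\begin{equation}\label{eq:small}
 \nu\Bigl\{\sum_lc_{kl}^-\rho_l<a_k\Bigr\}
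 \le\Pr\Bigl(\sum_{l\in T}Z_l<10a_kZ_0\Bigr)
 \le\Bigl(1+\frac1{10a_k}\Bigr)^{-0.4n},
\end{equation}
and likewise for the column player. Since all gaps are at most $\beta+2$, the bound
in (b) follows from \eqref{eq:necessary} and a union bound over the actions.

For (a), put $j_0=\lceil\log n\rceil$. We claim that whp all sets $D_r,D_c$ for which
the orthants are admissible meet $[j_0]$. Call a row $k\ge1$ \emph{weak} if
$c_{kl}>0$ for all $l\in[j_0]$; this has probability $2^{-j_0}$. The following hold
whp, together with their analogues for columns:
\begin{itemize}
\item no row in $[j_0]$ is weak, and fewer than $n/3$ rows are weak (by Markov's
inequality);
\item for all rows $i\ne i'$, more than $n/3$ columns $l\ge1$ have $A_{il}<A_{i'l}$
(by Hoeffding's inequality).
\end{itemize}
Suppose that $D_r$ misses $[j_0]$. By admissibility, every column in $D_c$ is weak.
So $|D_c|<n/3$ and $D_c$ misses $[j_0]$. Then every row in $D_r$ is weak, and
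$|D_r|<n/3$. By the second property, no action of the subgame $N_r\times N_c$ is
strictly dominated by a pure action. This contradicts condition~3. The claim follows
by symmetry.

By \eqref{eq:gaps}, whp $a_{j_0},b_{j_0}\le n^{-1}\log^2n$. Now \eqref{eq:necessary}
and \eqref{eq:small} give $\nu(\So)\le2j_0(10n^{-1}\log^2n)^{0.4n}\le n^{-n/3}$ for
large $n$.
\end{proof}

\paragraph{The matrix recursion.}
Let $x$ have independent centred coordinates, each with values in an interval of
length $2$. For every deterministic $Q\succeq0$,
\begin{equation}\label{eq:quadratic}
 \Pr(x^\top Qx>t\tr Q)\le\sqrt2\,e^{-t/4}.
\end{equation}
Indeed, Hoeffding's lemma gives $\mathbb Ee^{g\,v^\top x}\le e^{g^2/2}$ for unit
vectors $v$. Averaging over a centred Gaussian $g$ of variance $1/2$ gives
$\mathbb Ee^{(v^\top x)^2/4}\le\sqrt2$. For $Q\ne0$, the spectral decomposition and
Jensen's inequality then give $\mathbb E\exp(x^\top Qx/(4\tr Q))\le\sqrt2$.

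The diagonal entries of $\Phi(\Sigma_i)$ are quadratic forms in the rows of $M$, but
$\Sigma_i$ depends on those rows. The next lemma removes this dependence.

\begin{lemma}\label{lem:leaveout}
Let $M$ be an $N\times N$ matrix with independent centred entries in $[-1,1]$, let
$H\succeq0$ be deterministic and nonzero, and let $2\theta\le\omega\le1/2$. Except
with probability at most
\[
 \sqrt2\,s^2(N+1)^s\exp\Bigl(-\frac{\omega}{96(s+1)\tr H}\Bigr),
\]
all diagonal entries of the iterates $\Sigma_0,\dots,\Sigma_s$ in
\eqref{eq:recursion} are at most $\omega$.
\end{lemma}
\begin{proof}
Let $M_k$ be row $k$ of $M$. For $U\subseteq[N]$ with $|U|\le s$, let $P_U$ be the
coordinate projection onto $U$, and let $M^U=(\Id-P_U)M$. Define
\[
 \Sigma_0^U=\theta\,\Id+\tfrac\omega2P_U,\qquad Q_i^U=H\circ\Psi(\Sigma_i^U),\qquad
 \Sigma_{i+1}^U=\Sigma_0^U+2(1+1/s)^{|U|}M^UQ_i^U(M^U)^\top,
\]
where $Q_i^U$ and $\Sigma^U_{i+1}$ are defined only if the diagonal of $\Sigma_i^U$
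is at most $\omega$. This recursion does not involve the rows in $U$, and
$\tr Q_i^U\le2\tr H$. By \eqref{eq:quadratic} and a union bound, outside an event of
the stated probability,
\begin{equation}\label{eq:good}
 M_kQ_i^UM_k^\top\le\frac{\omega}{12(s+1)}
 \qquad\text{whenever $k\in U$, $i<s$ and $Q_i^U$ is defined.}
\end{equation}
Assume \eqref{eq:good}. We prove by induction on $i\le s$ that, for sets with
$|U|\le s-i$, the matrix $\Sigma_i^U$ is defined, has diagonal at most $\omega$, and
is nondecreasing in $U$ with respect to $\preceq$. This is clear for $i=0$.

Suppose it holds for some $i<s$. Let $|U|\le s-i-1$, $k\notin U$ and
$U'=U\cup\{k\}$. The induction hypothesis gives $Q_i^U\preceq Q_i^{U'}$, so
\eqref{eq:good} for $U'$ also bounds $M_kQ_i^UM_k^\top$. Since $2(1+1/s)^{|U|}\le6$,
the $k$th diagonal entry of $\Sigma_{i+1}^U$ is at most $\theta+\omega/2\le\omega$.
The diagonal entries indexed by $U$ equal $\theta+\omega/2$. Separating row $k$ from
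$M^U$ and applying Cauchy--Schwarz gives
\[
 M^UQ_i^U(M^U)^\top\preceq(1+1/s)M^{U'}Q_i^{U'}(M^{U'})^\top
 +(1+s)\bigl(M_kQ_i^{U'}M_k^\top\bigr)P_{\{k\}}.
\]
After multiplication by $2(1+1/s)^{|U|}$, the last term is at most
$\frac\omega2P_{\{k\}}$. Hence $\Sigma_{i+1}^U\preceq\Sigma_{i+1}^{U'}$, and the
induction is complete. The case $U=\emptyset$ is \eqref{eq:recursion}.
\end{proof}

\paragraph{Tilted initial states.}
To bound $\nu(\mathcal T_s)$ from below, we change the law of the initial state so
that the test typically succeeds, and then estimate the cost of the change. Fix
deterministic numbers $\lambda_l\in(0,1]$ and $h_l\in[0,1]$ for $l\in[n-1]$, and
$g_0\ge n^{-2}$. Put
\[
 g_j=g_0+\sum_{l\le j}h_l\lambda_l,\qquad
 \Delta=\sum_{l=1}^{n-1}\frac{\lambda_l^2}{g_l^2}.
\]
Given the game, let $\rho_l=Z_l/Z_0$, where $Z_0$ is standard exponential,
$Z_l=\lambda_lW_l$, and $W_l$ has density
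\[
 e^{-w}\bigl(1+h_l\sgn(A_{0l})\sgn(w-\log2)\bigr),\qquad w>0.
\]
Draw $\sigma$ in the same way, using $B_{k0}$ in place of $A_{0l}$. All these
variables are conditionally independent. Let $\tilde\nu$ be the resulting law of
$(p,q)$.

\begin{lemma}\label{lem:tilt}
Suppose that $\Delta=o(\log^{-7}n)$ and that whp $\min\{a_1,b_1\}\ge g_0\log n$. Then
$\tilde\nu(\mathcal T_s)\to1$ in probability, for $s=\lceil7\log_2n\rceil$.
\end{lemma}
\begin{proof}
It suffices to verify (T1)--(T4) whp under the joint law of game and state. The
exchanged conditions follow by symmetry. Under the joint law, the pairs
$(\alpha_l,W_l)$, their counterparts for the other player, and the entries of $M$ are
independent. Each $W_l$ is standard exponential, and
\[
 \mathbb E[\alpha_l\mid W_l]=\tfrac{h_l}2\sgn(W_l-\log2),\qquad
 \mathbb E[\alpha_lZ_l]=\tfrac{\log2}2h_l\lambda_l\ge\tfrac13h_l\lambda_l.
\]

\emph{Conditions (T1) and (T2).}
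The H\'ajek--R\'enyi inequality \cite{HR} states that independent centred variables
$V_l$ and positive nondecreasing numbers $g_l$ satisfy
\[
 \Pr\Bigl(\max_jg_j^{-1}\Bigl|\sum_{l\le j}V_l\Bigr|\ge\varepsilon\Bigr)
 \le\varepsilon^{-2}\sum_l\frac{\mathbb EV_l^2}{g_l^2}.
\]
Apply it with $\varepsilon=1/12$ to the centred versions of $\alpha_lZ_l$ and of
$h_lZ_l$, whose variances are at most $2\lambda_l^2$. Whp $Z_0\ge1/\log n$, and thus
$a_1Z_0\ge g_0$. It follows that whp, for every $j$,
\begin{equation}\label{eq:sums}
 Z_0\gamma_j\ge g_j/4,\qquad \sum_{l\le j}h_lZ_l\le2g_j.
\end{equation}
This gives (T1). Whp $\sum_l\rho_l\le n^2$ and $a_1\ge n^{-2}$. The left side of (T2)
is then at most $8sn^3$ and its right side is at least $n^4/8$, so (T2) holds for
large $n$.

\emph{Condition (T3).}
Choose a deterministic $\Delta'=o(\log^{-7}n)$ with $\Delta=o(\Delta')$. By Markov's
inequality, whp $\sum_lZ_l^2/g_l^2\le\Delta'$. Writing $Z=(Z_l)_{l\ge1}$, we get from
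\eqref{eq:sums} that
\[
 H^{\mathrm c}\preceq\bar H^{\mathrm c}
 :=192s^3\sum_{T\subseteq[n-1]\text{ dyadic}}\frac{Z_TZ_T^\top}{g_{\max T}^2}.
\]
Each index lies in at most $s$ of these intervals, so
$\tr\bar H^{\mathrm c}\le192s^4\Delta'=o(\log^{-3}n)$. Define $\bar H^{\mathrm r}$
and $\bar H$ accordingly, and let $\bar\Sigma_i$ be the iterates
\eqref{eq:recursion} with $\bar H$ in place of $H$. The matrix $\bar H$ depends only
on the variables $W_l$ of the two players, so it is independent of $M$. Apply
Lemma~\ref{lem:leaveout} conditionally, with $\omega=1/512$. The failure probability
tends to zero, because $(N+1)^s=e^{O(\log^2n)}$ and $(s+1)\tr\bar H=o(\log^{-2}n)$.
So whp all $\bar\Sigma_i$ with $i\le s$ have diagonal at most $\omega$. Induction and
the Schur product theorem give $\Sigma_i\preceq\bar\Sigma_i$, which proves (T3).

\emph{Condition (T4).}
Let $Q=\Psi(\bar\Sigma_s^{\mathrm c})-\one\one^\top\succeq0$. On the event just
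described, its entries have absolute value at most $2\omega$. Condition on $M$ and on
the variables $W_l$ of both players. This fixes $Q$ and leaves the $\alpha_l$
independent. Write $Z_0z_j=(\alpha\circ Z)_{[j]}=\bar x_j+x_j$, where $\bar x_j$ is
the conditional mean. The second bound in \eqref{eq:sums} gives
$\|\bar x_j\|_1\le g_j$, so
\[
 \bar x_j^\top Q\bar x_j\le2\omega g_j^2.
\]
The quantity $x_j^\top Qx_j$ is a positive semidefinite quadratic form in the
conditionally centred $\alpha_l$. Its trace is at most
$2\omega\sum_{l\le j}Z_l^2\le2\omega\Delta'g_j^2$. By \eqref{eq:quadratic} with
$t=8\log n$, whp $x_j^\top Qx_j\le16\omega\Delta'g_j^2\log n$ for all $j$. Since
$\Delta'\log n\to0$, the triangle inequality and \eqref{eq:sums} give, whp for all $j$,
\[
 Z_0^2\,z_j^\top Qz_j\le4\omega g_j^2\le64\omega Z_0^2\gamma_j^2=Z_0^2\gamma_j^2/8.
\]
As $\Psi(\Sigma_s^{\mathrm c})-\one\one^\top\preceq Q$, condition (T4) follows.
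\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:random}]
For (b), take $\lambda_l=1$, $h_l=0$ and $g_0=\sqrt n\log^4n$. Then $\tilde\nu=\nu$,
$\Delta\le\log^{-8}n$ and $a_1,b_1\ge\beta\ge g_0\log n$, so Lemma~\ref{lem:tilt}
applies.

For (a), let $\ell=\log^{17/2}n$ and $g_0=n^{-2}$, and define recursively
\[
 \lambda_l=\min\{1,g_{l-1}/\ell\},\qquad h_l=\min\{1,\ell/g_{l-1}\}.
\]
Then $\lambda_l/g_{l-1}=h_l/\ell$, and hence $g_l/g_{l-1}=1+h_l^2/\ell$. Using
$g_{n-1}\le n$ and $x\le2\log(1+x)$ on $[0,1]$, we get
\[
 \sum_lh_l^2\le2\ell\log\frac{g_{n-1}}{g_0}\le6\ell\log n,\qquad
 \Delta\le\sum_l\frac{h_l^2}{\ell^2}\le\frac{6\log n}\ell=o(\log^{-7}n).
\]
The hypothesis on $a_1,b_1$ holds by \eqref{eq:gaps}. So whp the game satisfies
$\tilde\nu(\mathcal T_s)\ge1/2$.

Fix such a game and compare the law of $Z_l$ with the standard exponential law. If
$\lambda_l=1$, the density ratio is $1\pm h_l$, so the relative entropy is at most
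the $\chi^2$ divergence $h_l^2$. If $\lambda_l<1$, then $h_l=1$, and for large $n$
the density ratio is at most $2/\lambda_l\le2n^3$. In both cases the relative entropy
is at most $h_l^2\log(2n^3)$. Summing over both players and passing to the ratios,
\[
 \mathrm{KL}(\tilde\nu\,\|\,\nu)\le12\ell\log n\,\log(2n^3)=O(\log^{21/2}n).
\]
The data-processing inequality for the indicator of $\mathcal T_s$ gives
\[
 \tilde\nu(\mathcal T_s)\log\frac1{\nu(\mathcal T_s)}
 \le\mathrm{KL}(\tilde\nu\,\|\,\nu)+\log2.
\]
Therefore $\nu(\mathcal T_s)\ge\exp(-\log^{11}n)$ for large $n$.
\end{proof}

\section{Limitations}
\begin{itemize}
\item Equality with the basin is proved only for the games of
Section~\ref{sec:example}. We give no procedure for deciding membership in the whole
of $\Sc$.
\item The test of Section~\ref{sec:test} uses one family of cones and no
compensation. It need not accept every point of $\So$, so it should be run alongside
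the test of \cite{H1}.
\item Theorem~\ref{thm:random} is asymptotic. Its constants and logarithmic exponents
are not optimized, and its bounds separate only for very large $n$. We do not know
whether the basin has polynomially large measure when $\beta=0$.
\item Theorem~\ref{thm:test} bounds the number of arithmetic operations, not the
length of the numbers involved.
\end{itemize}

\appendix
\section{Exponential weights with arbitrary step sizes}
Cone boxes are also preserved by discrete steps, so the lower bounds of
Theorem~\ref{thm:random} apply to the basin of exponential-weights learning. Consider
the updates
\[
 p_i(t+1)\propto p_i(t)e^{\epsilon_t(Aq(t))_i},\qquad
 q_j(t+1)\propto q_j(t)e^{\epsilon_t'(B^\top p(t))_j}.
\]

\begin{proposition}\label{prop:hedge}
Let $\epsilon_t,\epsilon_t'\ge0$ and $\sum_t\epsilon_t=\sum_t\epsilon_t'=\infty$.
From every initial state $(p,q)\in\mathcal T_s$, the iterates converge to the target.
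\end{proposition}
\begin{proof}
Take the box $\mathcal B$ given by Theorems~\ref{thm:box} and~\ref{thm:test}. One
step adds exactly $\epsilon_tCq(t)$ to $\xi$ and $\epsilon_t'C'p(t)$ to $\eta$. If the
current state lies in $\mathcal B$, superadditivity shows that $X$ increases by at
least $\epsilon_tF(0)$ and $Y$ by at least $\epsilon_t'G(0)$. Both $F(0)$ and $G(0)$
are positive. Hence the iterates remain in $\mathcal B$, and $X,Y\to\infty$.
\end{proof}

\end{document}
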